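# ON SUPERLINEAR CONVERGENCE OF SEQUENTIAL UNCONSTRAINED MINIMIZATION WITH A FIXED PENALTY FOR DEFINABLE CONVEX PROGRAMS

Claude

*Autonomous unpublished manuscript*

*Résumé. — Nous construisons une règle de choix des multiplicateurs qui, à pénalité fixe ou nulle, rend le saut de dualité R-superlinéairement convergent pour tout programme convexe définissable dans une structure o-minimale et vérifiant la condition de Slater. Les problèmes auxiliaires sont supposés résolus exactement.*

*Summary. — We construct one deterministic updating rule for the multipliers of the augmented Lagrangian with a fixed penalty, or of the ordinary Lagrangian. It makes the duality gap converge R-superlinearly on every convex program that satisfies Slater's condition and is definable in an o-minimal structure, provided the auxiliary problems are solvable and are solved exactly. For polynomially bounded structures, in particular for semialgebraic data, $O(\log\log(1/\varepsilon))$ minimizations give a feasible $\varepsilon$-optimal point, with a constant depending on the problem. No differentiability, uniqueness, strict complementarity or growth condition is needed. The same rates hold for minimizing any finite definable convex function with bounded level sets from its values and subgradients. In that setting the doubly logarithmic order cannot be improved for subanalytic functions.*

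## 1. INTRODUCTION

Sequential unconstrained minimization techniques solve a convex program

$$f_0(x)\to\min!\quad\text{s.t.}\quad x\in X\subset R^n,\quad f_i(x)\le0,\quad i=1,\dots,m\tag{1}$$

by means of auxiliary problems

$$T(x,y^k)\to\min!\quad\text{s.t.}\quad x\in X.\tag{2}$$

They can be accelerated by enlarging a penalty, but this makes (2) ill-conditioned. We ask how fast they can converge when the penalty is fixed and only the multipliers are updated.

Großmann and Kaplan [10] estimate rates of convergence through comparison problems in the image space of (1). They close by pointing to superlinearly convergent updating rules for augmented Lagrangians as a further use of this approach.

The known superlinear rules depend on regularity of the solution. For the classical update, Rockafellar [19] uses a Lipschitz condition on the inverse dual subdifferential and penalties tending to infinity. Burke/Qian [4] use matrix secant updates under a stronger condition on this inverse. For definable equations, Bolte/Daniilidis/Lewis [2] prove superlinear convergence of Newton's method if the generalized Jacobians are nonsingular. Newton-like methods for degenerate solutions rely on error bounds (see Lee/Wright [13]).

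For the ordinary Lagrangian, our question is whether a nonsmooth convex function can be minimized superlinearly from values and subgradients. The history of this problem is told in [16]. Over all convex functions the best uniform guarantee is linear (Nemirovsky/Yudin [17]). Lemaréchal/Mifflin [14] treat functions of one variable. The method of Mifflin/Sagastizábal [15] is superlinear in its serious steps under second order and structural assumptions. Closest to our result, Charisopoulos/Davis [6] obtain superlinear convergence for semismooth functions with a sharp minimum whose value is known.

In this paper we show that definability makes all such regularity conditions unnecessary. Under assumptions (A1)–(A3) below, $k$ minimizations give a feasible point and a computable bound $\Delta_k$ for its objective error such that

$$\lim_{k\to\infty}\Delta_k^{1/k}=0.\tag{3}$$

If the structure is polynomially bounded, there is a $q>1$, depending on the problem, with

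$$\Delta_k\le\exp(-q^k)\quad\text{for all large }k.\tag{4}$$

The reason is that the level sets of a definable convex function are asymptotically the images of one another under a one-parameter group of affine maps. Its generator satisfies an Euler identity which is linear in the unknown coefficients. A bounded number of subgradients therefore suffices to extrapolate from one level set to a much lower one.

Several ingredients have predecessors. Fitting Euler's identity for an isotropically homogeneous model is due to Jacobson/Oksman [12]. Schulz [20] found quasi-homogeneous principal parts of smooth convex functions of finite type. Normalizing level sets by John's ellipsoid is familiar from Caffarelli [5]. Our step control imitates that of Abbott [1].

We use the notation of [10]. Thus $v=(v_0,\underline v)\in R^{m+1}$, $f=(f_0,\underline f)$ and

$$Q=\{v\mid v\ge f(x)\text{ for some }x\in X\}.$$

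With a fixed function $e:R^m\to[0,+\infty]$ we put

$$E(y,v)=v_0+y^T\underline v+e(\underline v),\qquad T(x,y)=\inf\{E(y,v)\mid v\ge f(x)\},\qquad y\in R^m.$$

Our assumptions are the following.

**(A1)** The set $X$ and the functions $f_i:X\to R$ are convex, and $\underline f(\tilde x)<0$ for some $\tilde x\in X$.

**(A2)** We have $e(0)=0$, and $e$ is bounded near $0$. For every $y$ the comparison problem $E(y,v)\to\min!$ s.t. $v\in Q$ is solvable.

**(A3)** $X$, $f$ and $e$ are definable in one o-minimal structure on the real field.

The $k$-th minimization supplies an exact solution $v^k$ of the comparison problem for $y^k$ and a point $x^k\in X$ with $f(x^k)\le v^k$. This $x^k$ solves (2).

Two choices of $e$ are of main interest. The function $e(\underline v)=\frac r2|\underline v|^2$ gives the augmented Lagrangian with fixed penalty $r>0$. If $\bar v>0$ is an upper bound of $\underline f$ on $X$, the indicator function of $\{\underline v\le\bar v\}$ gives the ordinary Lagrangian with multiplier $\max\{y,0\}$, up to a term independent of $x$. In both cases $v^k$ can be read off from $x^k$, and (A2) holds if, for instance, $X$ is compact and $f$ is continuous.

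For o-minimal structures we refer to [8, 9], from where we take the following facts.

**(O1)** Sets described by first order formulas in definable sets are definable. A definable family of nonempty sets has a definable selection.

**(O2)** A definable function on $(0,1)$ is $C^1$ outside a finite set and has a limit in $[-\infty,+\infty]$ at $0$.

**(O3)** A definable set has finitely many connected components. Dimension is additive along fibres and is not increased by definable maps. For nonempty definable $S$ we have $\dim(\bar S\setminus S)<\dim S$. A definable subset of $R^m$ of dimension less than $m$, such as the boundary of a definable set, is nowhere dense and has measure zero.

A structure is *polynomially bounded* if every positive definable function $\vartheta$ on $(0,1)$ satisfies $\vartheta(s)>s^\nu$ near $0$ for some $\nu$. The semialgebraic and the globally subanalytic sets are examples, so that polynomial, second order cone and semidefinite constraints fall under (4). Adding $\exp$ and $\log$ to these structures preserves o-minimality, so that entropy and geometric programs fall under (3).

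Throughout, $B$ is the closed Euclidean unit ball and $d_H$ is the Hausdorff distance.

## 2. DUALITY AND ESTIMATIONS VIA FRAMES

Let $f^*$ be the optimal value of (1), let $\tau(y)=\min_{v\in Q}E(y,v)$ be the dual function, and put $D=-\tau$. A *call* at $y^j$ returns $D(y^j)$ and some $g^j\in\partial D(y^j)$. After $k$ calls we know

$$D_k(y)=\max_{j\le k}\{D(y^j)+(g^j)^T(y-y^j)\},\qquad \Delta_k=\min_{j\le k}D(y^j)-\inf_yD_k(y).\tag{5}$$

The sequence $\Delta_k$ is nonincreasing and bounds $\min_{j\le k}D(y^j)-\inf D$ from above. As in Dantzig/Wolfe [7], primal points come from the linear program

$$\sum_{j\le k}w_jf_0(x^j)\to\min!\quad\text{s.t.}\quad\sum_{j\le k}w_j\underline f(x^j)\le0,\quad\sum_{j\le k}w_j=1,\quad w\ge0.\tag{6}$$

**LEMMA 1:** *Let (A1)–(A3) hold. Then $D$ is finite, convex and definable, its level sets are bounded, and $g^j=-\underline v^j$ belongs to $\partial D(y^j)$. If $\Delta_k<\infty$, then (6) is solvable. For any solution $w$, the point $\bar x^k=\sum w_jx^j$ is feasible for (1) and*

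$$\max_{j\le k}\tau(y^j)\le f^*\le f_0(\bar x^k)\le\max_{j\le k}\tau(y^j)+\Delta_k.\tag{7}$$

*Proof:* The function $D$ is the maximum of the affine functions $-E(\cdot,v)$, $v\in Q$. This gives finiteness, convexity and the subgradients, and (O1) gives definability. For some $\rho>0$ the set $Q$ contains $\{f_0(\tilde x)\}\times\rho B$ and $e$ is bounded on $\rho B$. Hence $D(y)\ge\rho|y|-\text{const}$.

For feasible $x$ we have $(f_0(x),0)\in Q$, and so $\tau\le f^*$. Since $D_k=\max_j(-E(\cdot,v^j))$, linear programming duality gives convex weights $w_j$ with

$$\sum w_j\underline v^j=0,\qquad\sum w_j\,(v_0^j+e(\underline v^j))=-\inf D_k=\max_j\tau(y^j)+\Delta_k.$$

Because $f(x^j)\le v^j$ and $e\ge0$, these weights are feasible for (6), with a value at most the right hand side. Convexity of $X$ and $f$ completes the proof. ∎

From now on we may forget the origin of $D$. Put $S(c)=\{y\mid D(y)\le c\}$ and $\kappa=(m+1)\sqrt m$. A *frame* is a quadruple $(a,A,c,h)$, with an invertible matrix $A$, such that

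$$a+AB\subset S(c)\subset a+\kappa AB,\qquad h\le c-\min D\le2h,\tag{8}$$

and such that $D(\bar y)=c-h$ at some point $\bar y$ already called. We name $c$ the *level* and $t=c-\min D$ the *depth* of the frame.

Frames are computed by the ellipsoid method [11, chapters 3 and 4], which for $m=1$ works with intervals. Its shallow cut version starts with an ellipsoid $\mathcal B$ and a separation routine for a convex body $S'\subset\mathcal B$. It finds $a',A'$ with

$$a'+A'B\subset S'\subset a'+\kappa A'B$$

in a number of steps bounded in terms of $m$ and $\operatorname{vol}\mathcal B/\operatorname{vol}S'$. We use it in the following procedure, called FRAME$(a,A,c)$.

*step 1:* If $D>c$ at one of the $2m$ points obtained by adding $\pm\frac12$ times a column of $A$ to $a$, report failure.

*step 2:* Apply the shallow cut method to $\mathcal B=a+4\kappa^2AB$ and $S'=S(c)\cap\mathcal B$. If $a'+\kappa A'B\not\subset\operatorname{int}\mathcal B$, report failure.

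*step 3:* Starting from $a'+\kappa A'B$, make central subgradient cuts until a zero subgradient occurs or the volume is less than that of $\frac12A'B$. Let $c-h'$ be the least value found. Return $(a',A',c,h')$.

**LEMMA 2:** *Let $D:R^m\to R$ be any convex function. The number of calls made by FRAME is bounded in terms of $m$. Every returned quadruple is a frame, and after its return $\Delta_k\le h'$. The procedure does not fail if*

$$a+\tfrac12AB\subset S(c)\subset a+2\kappa AB.\tag{9}$$

*Proof:* After step 1 the set $S'$ contains the convex hull of the $2m$ test points. This bounds the volume ratio in step 2. The volume ratio in step 3 is $(2\kappa)^m$. So the number of calls is bounded in terms of $m$.

If step 2 is passed, then $S'\subset\operatorname{int}\mathcal B$, and convexity gives $S'=S(c)$. In particular $D$ has a minimizer $y^*$. Step 3 either finds a minimizer or cuts off a point of $\frac12(y^*+a'+A'B)$. In both cases $\min D\le c-h'\le\frac12(c+\min D)$, which proves (8).

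The answers received are also valid answers for the convex function $D_k$. Hence (8) holds for $D_k$ too. Thus $\min D_k\ge c-2h'$, and $\Delta_k\le h'$.

Finally, (9) makes step 1 pass and gives

$$a'+\kappa A'B\subset a+(2\kappa+2\kappa^2)AB\subset\operatorname{int}\mathcal B.\qquad∎$$

Suppose that $D$ has bounded level sets. A first frame is found by applying step 2 with $c=D(0)+1$ and $\mathcal B=B,2B,4B,\dots$ until it is passed, and then step 3. Given a frame, the input

$$\left(\tfrac12(a+\bar y),\ A,\ c-\tfrac12h\right)\tag{10}$$

satisfies (9) by convexity. It produces a frame whose depth is at most $3/4$ of the previous one. This gives linear convergence and will serve as a safeguard.

## 3. ASYMPTOTIC HOMOGENEITY OF DEFINABLE CONVEX FUNCTIONS

Let $D:R^m\to R$ be convex and definable, with bounded level sets. For the analysis we translate so that $D(0)=\min D=0$. By John's theorem and (O1) there are definable $a_t,A_t$ with

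$$a_t+A_tB\subset S(t)\subset a_t+mA_tB,\qquad0<t<1.\tag{11}$$

We put

$$F_t(z)=D(A_tz)/t,\qquad N_t(s)=\{z\mid F_t(z)\le s\},\qquad G_t(s)=A_t^{-1}A_{st}.$$

Since $0\in S(t)$, we have $|A_t^{-1}a_t|\le m$ and $N_t(1)\subset2mB$. All limits in $t$ are taken as $t\to+0$.

By (O2) the pointwise limit $F=\lim F_t$ exists in $[0,+\infty]$. It is convex and definable. Let $\Omega$ be the interior of $\{F<\infty\}$, and let $N(s)$ be the closure of $\{z\in\Omega\mid F(z)<s\}$.

**LEMMA 3:** *The following statements hold.*

*(a) $\Omega\ne\emptyset$, $\inf_\Omega F=0$, and $F_t\to F$ locally uniformly on $\Omega$.*

*(b) $d_H(N_t(s),N(s))\to0$ for each $s\in(0,1]$.*

*(c) There is a matrix $M$ with $G_t(s)\to\exp(M\ln s)$ for each $s>0$.*

*(d) For each $z$ the function $\lambda_z(t)=t(1+F_t(z))$ has an exponent $\gamma(z)=\lim\ln\lambda_z(t)/\ln t\in[0,1]$, and $\lambda_z(st)/\lambda_z(t)\to s^{\gamma(z)}$ for each $s>0$.*

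*Proof:* (a) The bounded definable curve $A_t^{-1}a_t$ converges, and $F\le1$ on the open unit ball around its limit. For $z\in\Omega$ and $0<s<1$ we have $sz\in\Omega$ and $F(sz)\le sF(z)$, because $F(0)=0$. Pointwise convergence of finite convex functions on an open convex set is locally uniform [18, Theorem 10.8].

(b) The sets are uniformly bounded, and each $z\in\Omega$ with $F(z)<s$ lies in $N_t(s)$ for small $t$. Conversely, let $z_j\in N_{t_j}(s)$ with $t_j\to0$ and $z_j\to z$. Take $u$ in the nonempty open set $\{u\in\Omega\mid F(u)<s\}$ and $0<\theta<1$. We can write

$$\theta u+(1-\theta)z=\theta u_j+(1-\theta)z_j\quad\text{with}\quad u_j\to u.$$

Then (a) gives $F(\theta u+(1-\theta)z)<s$. As $u$ varies these points fill an open set, so they belong to $\Omega$. Letting $\theta\to0$ shows $z\in N(s)$.

(c) For $s\le1$ we have $sS(t)\subset S(st)\subset S(t)$. By (11), $\|G_t(s)\|\le m$ and $\|G_t(s)^{-1}\|\le m/s$. Hence $G_t(s)$ has an invertible limit $G(s)$. The same follows for $s>1$ from $G_t(s)=G_{st}(1/s)^{-1}$.

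The identity $G_t(ss')=G_t(s)G_{st}(s')$ gives $G(ss')=G(s)G(s')$. Being definable, the homomorphism $G$ is continuous at some point, and hence everywhere. It is therefore of the stated form.

(d) By (O2), $t\lambda_z'(t)/\lambda_z(t)$ has a limit. By l'Hospital's rule this limit equals $\lim\ln\lambda_z(t)/\ln t$. It lies in $[0,1]$, because $A_t$ is bounded and so $t\le\lambda_z(t)\le\text{const}$. Integration of $\lambda_z'/\lambda_z$ from $t$ to $st$ gives the last assertion. ∎

The set $\Omega$ need not be the whole space, and its shape cannot in general be recovered from local information inside it. We therefore also need subgradients at points where $F_t\to\infty$. To keep them bounded we put

$$J_t(z)=\left\{\frac{(g,\ F_t(z),\ 1)}{|g|+F_t(z)+1}\ \middle|\ g\in\partial F_t(z)\right\}.$$

**LEMMA 4:** *There are an open definable set $U$, with complement of dimension less than $m$, and a continuous definable map $J=(p,\varphi,\omega):U\to R^m\times R\times R$ such that all elements of $J_t(z)$ converge to $J(z)$, uniformly on compact subsets of $U$. For $z\in U$ we have $\omega(z)>0$ if and only if $z\in\Omega$, and*

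$$p(z)^TMz=\gamma(z)\varphi(z).\tag{12}$$

*Proof:* The map $(z,g)\mapsto z+g$ is a definable bijection from the graph of $\partial F_t$ onto $R^m$. Hence the set

$$\Gamma=\{(t,z,j)\mid0<t<1,\ j\in J_t(z)\}$$

has dimension at most $m+1$. By (O3), $\Gamma_0=\bar\Gamma\cap\{t=0\}$ has dimension at most $m$. Its fibre over $z$ is therefore finite for all $z$ outside a closed definable set of dimension less than $m$. Let $U$ be the complement of that set.

The fibre over $z$ is the intersection, over $\rho>0$, of the closures of the bounded sets

$$\bigcup\{J_t(z')\mid0<t<\rho,\ |z'-z|<\rho\}.$$

For small $t$ the matrix $A_t$ is continuous in $t$. Thus $(t,z')\mapsto J_t(z')$ is upper semicontinuous with nonempty compact connected values, and the displayed sets are connected for small $\rho$. So every fibre is nonempty and connected. Over $z\in U$ it is a single point $J(z)$. Compactness now gives continuity of $J$ and locally uniform convergence.

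Near a point of $\Omega$ the functions $F_t$ and their subgradients stay bounded, so $\omega>0$ there. Conversely, if $\omega(z)>0$, then $F$ is finite near $z$.

To prove (12), fix $z\in U$ and $s>0$. For $g\in\partial F_t(z)$ we have

$$\frac{\lambda_z(st)}{\lambda_z(t)}\,(1+F_t(z))-s=F_t(G_t(s)z)\ge F_t(z)+g^T(G_t(s)z-z).$$

We divide by $|g|+F_t(z)+1$ and pass to the limit:

$$s^{\gamma}(\varphi+\omega)-s\omega\ge\varphi+p^T(\exp(M\ln s)z-z).$$

This holds for all $s>0$, with equality at $s=1$. The derivatives at $s=1$ therefore agree, that is, $p^TMz=\gamma\varphi+(\gamma-1)\omega$. The last term vanishes, since $\gamma=1$ on $\Omega$ and $\omega=0$ elsewhere. ∎

After removing the boundaries of some definable sets, we may assume that $U$ is the disjoint union of three open definable sets:

- $U_0\subset\Omega$;
- $U_1\subset R^m\setminus\bar\Omega$, on which $\varphi>0$;
- $U_2\subset R^m\setminus\bar\Omega$, on which $\varphi=0$.

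We put two points $z,z'\in U_0\cup U_1$ in the same *class* if $(1+F_t(z))/(1+F_t(z'))$ has a finite positive limit. Otherwise this quotient tends to $0$ or $\infty$, by (O2).

On a closed ball contained in $U_0\cup U_1$ the function $\varphi+\omega$ is bounded away from zero. By Lemma 4,

$$\ln(1+F_t)\text{ is Lipschitz on such a ball, uniformly for small }t.\tag{13}$$

Hence the classes are open, and each is a union of components of $U_0\cup U_1$. So there are only finitely many classes. The set $U_0$ is one of them, and $\gamma$ is constant on each.

Now consider the following linear equations for an affine map $V:R^m\to R^m$ and a number $b$:

$$p(z)^TV(z)=\varphi(z)-b\,\omega(z),\qquad z\in U_0\cup U_2,\tag{14}$$

$$\frac{p(z)^TV(z)}{\varphi(z)}=\frac{p(z')^TV(z')}{\varphi(z')},\qquad z,z'\in U_1\text{ in the same class}.\tag{15}$$

Let $W$ be the affine space of their solutions $(V,b)$. By (12) it contains the pair $V(z)=Mz$, $b=0$. There may be other solutions, but the next lemma shows that all of them extrapolate correctly. We denote by $\Phi_s^V$ the flow of $\dot z=V(z)$ at time $\ln s$. It is an invertible affine map.

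**LEMMA 5:** *If $(V,b)\in W$, then $b=0$ and $\Phi_s^VN(1)=N(s)$ for $0<s\le1$.*

*Proof:* We first show that $\Omega$ is invariant under the flow. Let $w$ be a boundary point of $\Omega$ with a unique outer unit normal $\mathbf n$. Choose $z_j\in U_1\cup U_2$ with $z_j\to w$. Normalizing the subgradient inequality at $z_j$ and letting $t\to0$, we obtain

$$\varphi(z_j)+p(z_j)^T(u-z_j)\le0$$

for all $u\in\Omega$, and hence for all $u\in\bar\Omega$.

The choice $u=w$ shows $\varphi(z_j)\to0$. Therefore $|p(z_j)|=1-\varphi(z_j)\to1$, and the same inequality gives $p(z_j)\to\mathbf n$. Since there are finitely many classes, (14) and (15) imply $|p(z_j)^TV(z_j)|\le\text{const}\cdot\varphi(z_j)$. Thus $\mathbf n^TV(w)=0$.

Almost every boundary point of an open convex set has a unique normal. By the divergence theorem, the derivative of the characteristic function of $\Omega$ along $V$ vanishes as a distribution. So $\Phi_s^V\Omega$ and $\Omega$ differ by a null set. Both are open and convex, hence they are equal.

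On $U_0$ we have $p/\omega\in\partial F$ and $\varphi/\omega=F$. Equation (14) therefore says that $\nabla F^TV=F-b$ almost everywhere in $\Omega$. As $F$ is locally Lipschitz there, integration along the flow gives

$$F(\Phi_s^Vz)-b=s\,(F(z)-b)$$

for almost all $z\in\Omega$, and by continuity for all. Taking the infimum over $\Omega$ gives $b=0$. The assertion on $N(s)$ follows. ∎

*Remark:* Consider $D(y)=y_2^2+\max\{0,y_1^2-y_2\}$ with the scaling $y=(t^{1/4}z_1,t^{1/2}z_2)$. Here $\Omega=\{z_2>z_1^2\}$ and $F(z)=z_2^2$ on $\Omega$. Equation (14) gives $V_2=z_2/2$ and leaves $V_1$ undetermined. The missing component $V_1=z_1/4$ comes from (15), that is, from points where $D$ has the larger order $t^{1/2}$. This is why the rule below groups its sample points by order of magnitude.

## 4. PARAMETER SELECTION BY EXTRAPOLATION

Put $d=m^2+m+1$. We fix once and for all a sequence of *patterns* $\pi_1,\pi_2,\dots$ which is dense in $(R^m)^{2d}$.

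Let $K_i-1$ be the exponent of $2$ in the integer $i$, so that $(K_i)=(1,2,1,3,1,2,1,4,\dots)$. Each value $K$ recurs with period $2^K$, and $K_1+\dots+K_i\le2i$. For every $K$ we keep a reduction factor $s_K$, initially $1/64$. Steps 2–5 of the following rule form round $i$.

*step 1:* Determine a first frame $(a,A,c,h)$ and set $i:=1$.

*step 2:* If $h=0$, stop. Otherwise set $K:=K_i$, $s:=s_K$, and apply FRAME to the input (10).

*step 3:* Put

$$H(\zeta)=3+\frac{D(a+A\zeta)-c}{h},$$

so that $1\le\min H\le2$. For each pattern $(\zeta_1,\dots,\zeta_{2d})$ among $\pi_1,\dots,\pi_K$, compute $H_j=H(\zeta_j)$ and $g_j\in\partial H(\zeta_j)$ by $2d$ calls. For this pattern carry out step 4 with $l=0,\dots,2d-1$.

*step 4:* Sort the $H_j$ increasingly. Cut the list into blocks at the $l$ largest quotients of neighbouring entries. Solve the linear program

$$\max_j\frac{|g_j^TZ(\zeta_j)-\alpha_jH_j+\sigma|}{|g_j|+H_j}\to\min!\tag{16}$$

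Its unknowns are an affine map $Z$ with coefficients in $[-K,K]$, a number $\sigma\in[1,2]$, and numbers $\alpha_j\in[0,1]$ which are constant on each block and equal to $1$ on the first block. Define $a^+,A^+,c^+$ by

$$a^++A^+\zeta=a+A\,\Phi_s^Z(\zeta),\qquad c^+=c-(1-s)(3-\sigma)h,\tag{17}$$

and apply FRAME$(a^+,A^+,c^+)$.

*step 5:* Call the round *successful* if step 4 has returned at least one frame with $h^+\le4sh$. In this case set $s_K:=s^2$, and otherwise set $s_K:=\min\{\sqrt s,1/64\}$. Among all frames returned in the round, take one of lowest level as the new $(a,A,c,h)$. Set $i:=i+1$ and go to step 2.

Ties are broken in any fixed way. The parameters $y^1,y^2,\dots$ are all the points called, including those called inside FRAME. The rule uses no information about $D$ other than $m$ and the answers to these calls.

**LEMMA 6:** *Let $D:R^m\to R$ be convex and definable, with bounded level sets. There are an integer $K$ and a positive definable function $\vartheta$ on $(0,1/64]$ such that a round with $K_i=K$, factor $s$ and initial depth $0<t<\vartheta(s)$ is successful.*

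*Proof:* We use the normalization of chapter 3. The letter $C$ denotes constants which may depend on $D$ and $K$, but not on $s$ or on the frame.

*(i) Choice of sample points.* The pair $(V,b)$ has $d$ coordinates. Thus $W$ is described by at most $d$ of the equations (14), (15), with linearly independent linear parts. They involve at most $2d$ points, counted with repetition. At least one of these lies in $U_0$, since $b$ is determined by Lemma 5. Adding further points of $U_0$, we obtain a list of $2d$ points.

Surround each of them by a small closed ball $B_j$ contained in the same class, or in $U_2$. If the points move within these balls, the chosen equations still hold on $W$. For small balls their linear parts also remain uniformly independent. Consequently, for arbitrary $z_j\in B_j$,

$$\operatorname{dist}((V,b),W)\le C\cdot(\text{largest residual of the chosen equations at the }z_j).\tag{18}$$

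Let $\epsilon(t)$ be the supremum of the distances from $J(z)$ to the elements of $J_t(z)$, for $z\in\bigcup B_j$. This function is definable and tends to zero.

*(ii) Choice of $K$.* For a frame of depth $t<1$ put $L(\zeta)=A_t^{-1}(a+A\zeta)$ and $\beta=t/h\in[1,2]$. Then

$$H=\beta\,F_t\circ L+3-\beta.\tag{19}$$

Let $L_0$ be the linear part of $L$. By (8) and (11),

$$\|L_0\|\le m,\qquad\|L_0^{-1}\|\le\kappa,\qquad|L(0)|\le2m.$$

These inequalities define a compact set of invertible affine maps. Each of its members sends some pattern into $\prod\operatorname{int}B_j$, and so do all nearby maps. Hence finitely many patterns suffice for the whole set.

We choose $K$ so large that these patterns are among $\pi_1,\dots,\pi_K$, and that all the maps $\zeta\mapsto L_0^{-1}ML(\zeta)$ have coefficients in $[-K,K]$. From now on we consider a pattern with $z_j=L(\zeta_j)\in B_j$ for all $j$.

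*(iii) Choice of the blocks.* By (19), $H_j$ lies between $1+F_t(z_j)$ and twice this number. In view of (13) there are $C_0>1$ and $t_0\in(0,1)$ such that for $t<t_0$:

- $H_j\le C_0$ whenever $z_j\in U_0$;
- two values belonging to the same class differ by a factor at most $C_0$;
- two values belonging to different classes differ by a factor greater than $C_0^{2d}$.

Let $l$ be the number of quotients of neighbouring entries that exceed $C_0$. For this $l$, two sample points in $U_0\cup U_1$ share a block exactly when they share a class. Since all $H_j\ge1$, the points of $U_0$ are in the first block. The position of the points of $U_2$ will not matter.

*(iv) Accuracy of the fit.* To a feasible point of (16) we assign

$$V(z)=L_0Z(L^{-1}z),\qquad b=(\sigma-3+\beta)/\beta.$$

These pairs are uniformly bounded. We have $g_j=\beta L_0^T\tilde g_j$ with $\tilde g_j\in\partial F_t(z_j)$, and

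$$g_j^TZ(\zeta_j)-\alpha_jH_j+\sigma=\beta\,[\tilde g_j^TV(z_j)-\alpha_jF_t(z_j)+b]+(1-\alpha_j)(3-\beta).$$

The denominator in (16) lies between two positive constant multiples of $n_j=|\tilde g_j|+F_t(z_j)+1$. The last term in the display vanishes for $z_j\in U_0$. For the other points $\omega(z_j)=0$, and hence $1/n_j\le\epsilon(t)$. Thus the $j$-th quotient $r_j$ in (16) and the number

$$\rho_j=|p(z_j)^TV(z_j)-\alpha_j\varphi(z_j)+b\,\omega(z_j)|$$

satisfy

$$r_j\le C(\rho_j+\epsilon(t)),\qquad\rho_j\le C(r_j+\epsilon(t)).\tag{20}$$

Take $V(z)=Mz$ and $b=0$. On each block let $\alpha_j$ be the exponent $\gamma$ of the class represented in it, or $0$ if there is none. By (ii) and (iii) this corresponds to a feasible point of (16), and all $\rho_j$ vanish by (12). So the optimal value of (16) is at most $C\epsilon(t)$.

By (20), the computed solution has $\rho_j\le C\epsilon(t)$ for all $j$. For $z_j\in U_0\cup U_2$ the number $\rho_j$ is the residual of (14). For two points of one class in $U_1$ we divide by $\varphi$, which is bounded away from zero on their balls, and eliminate the common $\alpha_j$. This bounds the residual of (15) by $C\epsilon(t)$. Now (18) and Lemma 5 give a pair $(V',0)\in W$ such that the computed $(V,b)$ satisfies

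$$\|V-V'\|+|b|\le C\epsilon(t).\tag{21}$$

*(v) Accuracy of the extrapolation.* From (17) we get $c^+=s't$ with $s'=s+(1-s)b$. Put

$$\eta(t,s)=\epsilon(t)+d_H(N_t(s),N(s))+d_H(N_t(1),N(1)).$$

Suppose that $|b|\le s/2$, so that $s/2\le s'\le2s$. For $0<s_1\le s_2\le1$ convexity gives $(s_1/s_2)N_t(s_2)\subset N_t(s_1)\subset N_t(s_2)$. Hence

$$d_H(N_t(s'),N_t(s))\le2m|b|/s.$$

The fields $V$ and $V'$ have bounded coefficients. So the coefficients of $(\Phi_s^V)^{-1}$ are at most $Cs^{-C}$, and by (21) they differ from those of $(\Phi_s^{V'})^{-1}$ by at most $Cs^{-C}\epsilon(t)$. By Lemma 5, $(\Phi_s^{V'})^{-1}N(s)=N(1)$. The triangle inequality now yields a constant $C_1$ and a positive integer $\mu$ with

$$d_H\big(L^{-1}(\Phi_s^V)^{-1}N_t(s'),\ L^{-1}N_t(1)\big)\le C_1s^{-\mu}\eta(t,s).\tag{22}$$

We enlarge $C_1$ so that the condition

$$C_1s^{-\mu}\eta(t,s)\le\tfrac12\tag{23}$$

also implies $|b|\le s/2$.

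Since $L\circ\Phi_s^Z=\Phi_s^V\circ L$, the first set in (22) is $\{\zeta\mid D(a^++A^+\zeta)\le c^+\}$. The second lies between $B$ and $\kappa B$, by (8). Under (23), a comparison of support functions shows that the first set lies between $\frac12B$ and $2\kappa B$. This is condition (9). Therefore FRAME returns a frame, and

$$h^+\le s't\le2st\le4sh.$$

It remains to define $\vartheta(s)$ as the supremum of those $\bar t\le t_0$ for which (23) holds for all $t\in(0,\bar t)$. It is definable by (O1), and positive by Lemmas 3 and 4. ∎

## 5. THE RATE OF CONVERGENCE

**THEOREM 1:** *Let $D:R^m\to R$ be convex, definable in an o-minimal structure, and have bounded level sets. Apply the rule of chapter 4, with exact values and arbitrarily selected exact subgradients. Then either the rule stops with $\Delta_k=0$, or the gaps (5) satisfy*

$$\lim_{k\to\infty}\Delta_k^{1/k}=0.$$

*If, in the second case, the structure is polynomially bounded, there is a $q>1$ with $\Delta_k\le\exp(-q^k)$ for all large $k$.*

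*Proof:* By Lemma 2, $\Delta_k\le h\le t$ for the current frame. This settles the case of termination, so assume that the rule does not stop. By (10) each round multiplies the depth by at most $3/4$. Hence the depth tends to zero.

Take $K$ and $\vartheta$ from Lemma 6. The first $i$ rounds need at most $C(m)(K_1+\dots+K_i)\le2C(m)i$ calls, and rounds with $K_i=K$ recur with period $2^K$. The number of such rounds completed after $k$ calls thus grows at least linearly in $k$.

We consider only these rounds and number them by $j$. Let $\ell_j=\ln(1/t)$ and $\theta_j=\ln(1/s)$ at the beginning of the $j$-th one. It suffices to show that $\ell_j/j\to\infty$, and that $\ell_j$ grows at least geometrically in the polynomially bounded case.

After a success the depth is at most $2h^+\le8st\le\sqrt s\,t$. Therefore

$$\begin{aligned}&\text{success:}&&\theta_{j+1}=2\theta_j,&&\ell_{j+1}\ge\ell_j+\theta_j/2,\\&\text{failure:}&&\theta_{j+1}=\max\{\theta_j/2,\ln64\},&&\ell_{j+1}\ge\ell_j.\end{aligned}\tag{24}$$

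Below any bound there are only finitely many possible values of $\theta_j$. By Lemma 6 all of them eventually lead to success. Hence $\theta_j\to\infty$.

After dropping finitely many rounds we may assume that $\ell_j\ge1$, that every failure halves $\theta_j$, and that $\theta_j\le4\ell_j$. Indeed, once $\ell_j\ge0$, the last inequality holds after every success and is preserved by failures.

For large $j$ we have $\theta_{j+1}\ge\theta_1$, so at least half of the first $j$ rounds are successes. Their gains in (24) tend to infinity. This proves $\ell_j/j\to\infty$.

Now let the structure be polynomially bounded. There is a $\nu\ge1$ with $\vartheta(s)>s^\nu$ for all factors $s$ that can occur. A failure is then possible only if $\theta_j>\ell_j/\nu$. Since $\theta_j\le4\ell_j$, a run of consecutive failures has length at most $j_0=1+\log_2(4\nu)$. Moreover, a failure in round $j$ followed by a success gives

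$$\ell_{j+2}\ge\ell_j+\frac{\theta_j}4\ge\Big(1+\frac1{4\nu}\Big)\ell_j.$$

If at least $j/4$ of the first $j$ rounds fail, they contain at least $j/(4j_0)-1$ disjoint pairs of this kind. Otherwise $4\ell_{j+1}\ge\theta_{j+1}\ge2^{j/2}\theta_1$. In either case $\ell_{j+1}$ has a geometrically growing lower bound. ∎

**THEOREM 2:** *Let (A1)–(A3) hold, let the auxiliary problems be solved exactly, and let the multipliers $y^k$ be selected by the rule of chapter 4. From the first frame on, the points $\bar x^k$ obtained from (6) are feasible for (1), and*

$$0\le f_0(\bar x^k)-f^*\le f_0(\bar x^k)-\max_{j\le k}\tau(y^j)\le\Delta_k.$$

*Either (1) is solved after finitely many minimizations, or (3) holds. If the structure is polynomially bounded, then $\Delta_k\le\varepsilon$ is reached after $O(\log\log(1/\varepsilon))$ minimizations as $\varepsilon\to0$, with a constant depending on the problem.*

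*Proof:* By Lemma 1, each minimization is one call of a function $D$ to which Theorem 1 applies. The assertions follow from that theorem and (7). ∎

*Remarks:* Suppose that the structure is polynomially bounded, $X$ is compact and $f$ is continuous. The Łojasiewicz inequality [9] then bounds the distance from $\bar x^k$ to the solution set by a constant times a positive power of $\Delta_k$. This distance therefore also decreases doubly exponentially.

For the best function value, boundedness of the level sets in Theorem 1 can be replaced by the existence of a minimizer $y^*$. Run the rule on all the functions $D(y)+\max\{0,|y|-K\}$, $K=1,2,\dots$, and give the $k$-th call to the run with $K=K_k$. Any fixed run with $K\ge|y^*|$ receives a fixed fraction of the calls, and its function majorizes $D$ and has the same minimal value. Thus $\min_{j\le k}D(y^j)-\min D$ has the rates of Theorem 1.

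We finally show that the doubly exponential form of (4) is best possible for methods which use only calls of $D$. The interpolation argument follows the idea of Brent/Winograd/Wolfe [3].

**THEOREM 3:** *Let a method select each $y^{k+1}\in R$ as a Borel function of the values and derivatives at $y^1,\dots,y^k$. There are a strongly convex, globally subanalytic function $D:R\to R$ with Lipschitz derivative and a constant $C$ such that*

$$D(y^k)-\min D\ge\exp(-C3^k)\quad\text{for all }k.$$

*Proof:* Let $\xi_0,\xi_1,\dots$ be independent standard normal variables. Put $D(y)=y^2/2$ for $|y|\ge1$, and

$$D(y)=\frac{y^2}2+(1-y^2)^2\sum_{j\ge0}\xi_j\Big(\frac y2\Big)^j\quad\text{for }|y|<1.$$

Almost surely the series is analytic on $(-2,2)$, so $D$ is globally subanalytic. With positive probability

$$\tfrac12\le D''\le2\ \text{ almost everywhere},\qquad|D'(y)-y|\le\tfrac14\ \text{ for all }y.\tag{25}$$

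On answers for which the method is undefined we extend it by the value $0$.

Given the first $k$ answers, $D'(y^{k+1})$ is normally distributed. Suppose that $|y^{k+1}|\le\frac12$, and put

$$\Pi(y)=\prod_{j\le k,\ |y^j|<1}(y-y^j)^2,\qquad P(y)=(y-y^{k+1})\,\Pi(y).$$

Adding a multiple of $P$ to the series leaves the first $k$ answers unchanged. The coefficient vector of $P$ in the basis $(y/2)^j$ has Euclidean norm at most $3^{2k+1}$. Hence the conditional standard deviation of $D'(y^{k+1})$ is at least $\frac12\,3^{-2k-1}\,\Pi(y^{k+1})$. By the Borel–Cantelli lemma, almost surely

$$|D'(y^{k+1})|\ge10^{-k}\,\Pi(y^{k+1})$$

for all large $k$ with $|y^{k+1}|\le\frac12$. Also, almost surely $D'$ vanishes at no point called in $[-\frac12,\frac12]$. We fix a function with these two properties and (25).

Let $\rho_k=\min\{\frac14,|D'(y^1)|,\dots,|D'(y^k)|\}$, which is positive. If $\rho_{k+1}<\rho_k/2$, then (25) gives $|y^{k+1}|\le\frac12$ and $|y^{k+1}-y^j|\ge\rho_j/4$ for $j\le k$. For large $k$ it follows that

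$$\rho_{k+1}\ge160^{-k}\prod_{j\le k}\rho_j^2.$$

This inequality is trivial if $\rho_{k+1}\ge\rho_k/2$.

The sums $\Sigma_k=\sum_{j\le k}\ln(1/\rho_j)$ thus satisfy $\Sigma_{k+1}\le3\Sigma_k+6k$ for large $k$, whence $\Sigma_k=O(3^k)$. Finally, (25) gives $D(y^k)-\min D\ge\rho_k^2/4$. ∎

## 6. CONCLUDING REMARKS

For definable convex programs under (A1) and (A2), superlinear convergence requires neither a growing penalty nor a regular solution. Convexity of (1) was used only to form $\bar x^k$. If the other assumptions are kept, the dual bounds of a nonconvex definable program converge to the best dual bound at the same rates.

Our estimates are asymptotic. The base $q$ and the onset of fast convergence depend on the problem, and $q$ may be close to $1$. We assumed exact minimizations and exact arithmetic. The enumeration of patterns makes one rule work for all problems, but it is wasteful, and we make no claim of practical efficiency. Theorem 3 concerns subanalytic functions known only through calls, and leaves open whether semialgebraic problems allow a still faster rate.
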